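# Sharp Characterization of the Itakura–Saito Distance with a Pseudo Exponential Model and Its Extension to Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study which Bregman divergences give consistent estimation with an un-normalized exponential model. For two classes, Takenouchi, Komori and Eguchi characterized the Itakura–Saito distance by consistency in both orders of the arguments. Their proof requires the link function $\xi$ of the divergence to be holomorphic on $\mathbb C\setminus\{0\}$. We determine all $C^2$ links with this property and find an infinite-dimensional family indexed by periodic functions. It follows that the characterization holds whenever $\xi(z)+c/z$ converges as $z\downarrow0$ for some constant $c$. It fails if convergence is weakened to boundedness, even for real-analytic links, and it fails if $C^2$ is weakened to $C^1$. For three or more classes, consistency in either single order characterizes the Itakura–Saito distance, with no differentiability or boundary assumption on the link.

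**Keywords:** Itakura–Saito distance; Bregman divergence; pseudo model; consistency; functional equation

## 1. Introduction

Boosting algorithms can often be described as minimization of a divergence over a model that is not normalized [1,2]. The true conditional distribution generally lies outside such a pseudo model, so whether the true discriminant function is recovered depends on the divergence. Takenouchi, Komori and Eguchi [3] showed for binary classification that the Itakura–Saito (IS) distance recovers it in both orders of the arguments, and that one order yields AdaBoost. Their main result, Theorem 5 of [3], states that no other Bregman $U$-divergence has this property. Analyticity is not mentioned in that statement, but the proof (Lemma 12 of [3]) assumes that the link $\xi=(U')^{-1}$ is holomorphic on $\mathbb C\setminus\{0\}$.

We are not aware of a later improvement of this theorem. The IS distance has a different characterization through scale invariance of projection rules [4]. Consistency of the multi-class exponential loss is known [5], and the related geometric-mean divergence is studied in [6]. For the Kullback–Leibler divergence, a characterization that behaves differently on binary and larger alphabets was found in [7].

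We first solve the binary problem for all $C^2$ links. The solution replaces holomorphy by a mild condition at the origin, and it contains the result proved in [3] as a special case. We then show by counterexamples that our assumptions are sharp in the sense stated in the abstract. In particular, Theorem 5 of [3] does not hold without an additional hypothesis. Finally, we prove that for three or more classes no such hypothesis is needed, and that either one of the two consistency conditions suffices.

Section 2 fixes the notation. Section 3 treats two classes and Section 4 treats three or more. The longer proofs are collected in the Appendix.

## 2. Settings

Let $\boldsymbol x$ be an input with marginal distribution $r$, and let the label set $\mathcal Y$ have $K\ge2$ elements. A *link* is a continuous, strictly increasing function $\xi:(0,\infty)\to\mathbb R$. It corresponds to the increasing convex generating function $U$ with $U'=\xi^{-1}$. For $a,b>0$, put

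$$
\begin{aligned}
d(a,b)&=U(\xi(b))-U(\xi(a))-a\{\xi(b)-\xi(a)\}\\
&=\int_a^b(t-a)\,d\xi(t)=\int_a^b\{\xi(b)-\xi(t)\}\,dt .
\end{aligned}\tag{1}
$$

The Bregman $U$-divergence [2] is

$$
D_U(p,q;r)=\int r(\boldsymbol x)\sum_{y\in\mathcal Y}d\big(p(y|\boldsymbol x),q(y|\boldsymbol x)\big)\,d\boldsymbol x. \tag{2}
$$

We call $\xi(z)=c_0-c/z$ with $c>0$ an *IS link*. It gives $d(a,b)=c\{\log(b/a)-1+a/b\}$, so $D_U$ is $c$ times the IS distance.

The pseudo model and its normalization are

$$
q_F(y|\boldsymbol x)=e^{F(\boldsymbol x,y)},\qquad \bar q_F(y|\boldsymbol x)=\frac{q_F(y|\boldsymbol x)}{\sum_{y'}q_F(y'|\boldsymbol x)},\qquad\text{where }\sum_{y}F(\boldsymbol x,y)=0. \tag{3}
$$

For $\mathcal Y=\{\pm1\}$, this is the model $e^{F(\boldsymbol x)y}$ of [3]. We consider two consistency conditions.

**(C1)** Every $F_0$ minimizes $F\mapsto D_U(\bar q_{F_0},q_F;r)$.

**(C2)** Every $F_0$ minimizes $F\mapsto D_U(q_F,\bar q_{F_0};r)$.

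Each condition is equivalent to its version at a single input: take constant functions for one implication and integrate for the other. We therefore omit $\boldsymbol x$ and regard the model as the set of positive vectors $q$ with $\prod_yq_y=1$. Uniqueness of the minimizer is not assumed. It holds at each input for every consistent divergence exhibited below, so the results remain true if it is required.

The following fact is known; see [3] for $K=2$ and [5] for the multi-class exponential loss.

**Proposition 1.** *An IS link satisfies (C1) and (C2), with unique minimizers.*

**Proof.** On the model, the two objective functions equal $c\sum_yp_y/q_y$ and $c\sum_yq_y/p_y$ up to additive constants. In each sum the product of the terms is fixed. By the inequality of arithmetic and geometric means, the minimum is attained exactly when $q$ is proportional to $p$. □

## 3. Itakura–Saito Distance and Binary Pseudo Model

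### 3.1. Consistent Estimation with the Pseudo Model

Throughout this section, $K=2$. For a differentiable link, define

$$
g(z)=z^2\xi'(z),\qquad \tau(z)=\frac{z^2}{1+z^2},\qquad \sigma(z)=\frac1{1+z^2}. \tag{4}
$$

The normalization of the model point $(z,1/z)$ is $(\tau(z),\sigma(z))$, and the IS links are the links with constant $g$. As in [3], we call $g$ *reflection-symmetric* if $g(z)=g(1/z)$ for $z>0$.

Lemma 4 of [3] gives necessary first-order conditions for (C1) and (C2). We show that they are also sufficient, and we rewrite them in a form that can be solved.

**Lemma 2.** *A $C^1$ link satisfies (C1) and (C2) if and only if $g$ is reflection-symmetric,*

$$
g'=z^{-1}(g\circ\tau)'+z\,(g\circ\sigma)' \tag{5}
$$

*holds in the sense of distributions on $(0,1)$, and*

$$
\Lambda(g):=g(1)-2g(1/2)+\int_{1/2}^1\frac{g(t)}{t^2}\,dt=0. \tag{6}
$$

*In that case both minimizers are unique.*

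**Proof.** See Appendix A. □

For a $C^2$ link, put $v=g'$. Integration by parts gives $\Lambda(g)=\int_{1/2}^1v(t)\,dt/t$, and Equation (5) becomes

$$
v=\mathcal Av-\mathcal Bv\ \text{ on }(0,1],\qquad
\mathcal Av(z)=\frac{2\,v(\tau(z))}{(1+z^2)^2},\qquad
\mathcal Bv(z)=\frac{2z^2\,v(\sigma(z))}{(1+z^2)^2}. \tag{7}
$$

To describe its solutions, write $\tau^n$ for the $n$-th iterate of $\tau$ and set

$$
\gamma(z)=\log\frac1z+\sum_{n=0}^\infty2^{-n-1}\log\{1+\tau^n(z)^2\},\qquad \rho(z)=-z\gamma'(z). \tag{8}
$$

The function $e^{-\gamma}$ is the classical Böttcher coordinate of $\tau$ [8]. Let $\mathcal P$ be the space of continuous real functions on $\mathbb R$ with period one. For $P\in\mathcal P$, define

$$
h_P=\frac{\rho^2}{\gamma}\,P(\log_2\gamma),\qquad v_P=h_P-\sum_{n=0}^\infty(\mathcal A-\mathcal B)^n\mathcal Bh_P. \tag{9}
$$

**Lemma 3.** *The series in Equation (9) converges uniformly on $(0,1]$, and*

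$$
v_P(z)=h_P(z)+O(z^2)=O\big(1/\log(1/z)\big)\qquad(z\downarrow0).
$$

*The map $P\mapsto v_P$ is a linear bijection from $\mathcal P$ onto the space of all continuous solutions of Equation (7) on $(0,1]$. If $P$ is real-analytic, then $v_P$ is real-analytic on $(0,1)$.*

**Proof.** See Appendix B. □

### 3.2. Characterization of the Itakura–Saito Distance

We now list all consistent $C^2$ links, with no assumption on their behavior at $0$ or $\infty$. Let

$$
\mathcal P_0=\Big\{P\in\mathcal P\ \Big|\ \int_{1/2}^1v_P(t)\,\frac{dt}t=0\Big\}.
$$

**Theorem 4.** *The space $\mathcal P_0$ has codimension one in $\mathcal P$, and the following statements hold.*

*(a) A $C^2$ link satisfies (C1) and (C2) if and only if*

$$
z^2\xi'(z)=c+\int_0^{\min(z,1/z)}v_P(t)\,dt\qquad(z>0) \tag{10}
$$

*for some $c>0$ and $P\in\mathcal P_0$. The pair $(c,P)$ is unique.*

*(b) For every $P\in\mathcal P_0$ and $c>\int_0^1|v_P|$, Equation (10) defines a $C^2$ link up to an additive constant. This link is real-analytic on $(0,\infty)$ if $P$ is real-analytic.*

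*(c) For every link in (a), there is a constant $c_0$ such that*

$$
\xi(z)=-\frac cz+c_0-(\log2)\int_0^{\log_2\log(1/z)}P(s)\,ds+o(1)\qquad(z\downarrow0). \tag{11}
$$

**Proof.** See Appendix C. □

Thus a consistent $C^2$ link is determined on the whole half-line by its expansion at the origin up to $o(1)$. This gives the improved characterization.

**Theorem 5.** *Let $\xi$ be a $C^2$ link such that, for some real constant $c$,*

$$
\xi(z)+\frac cz\ \text{ has a finite limit as }z\downarrow0. \tag{12}
$$

*Then (C1) and (C2) both hold if and only if $\xi$ is an IS link.*

**Proof.** Suppose that (C1) and (C2) hold. The integral in Equation (11) is $O(\log\log(1/z))$, so the constants $c$ in (11) and (12) agree. Hence $\int_0^sP$ converges as $s\to\infty$. By periodicity, $\int_s^{s'}P=\lim_{n\to\infty}\int_{s+n}^{s'+n}P=0$ for all $s,s'$. Therefore $P=0$ and $g$ is constant. The converse is Proposition 1. □

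For the links usually met in practice, Condition (12) follows from consistency and need not be assumed.

**Corollary 6.** *A $C^2$ link satisfying (C1) and (C2) is an IS link in each of the following cases.*

*(a) As $z\downarrow0$, $\xi(z)=\sum_{j=1}^mb_jz^{\nu_j}(\log z)^{k_j}+o(1)$, with real $b_j,\nu_j$ and integers $k_j$.*

*(b) The link is real-analytic at $z=1$ and is given near $0$ by a Laurent series converging on some punctured disc.*

**Proof.** See Appendix D. □

**Remark 1.** *Case (b) includes every link that is holomorphic on $\mathbb C\setminus\{0\}$, even one with an essential singularity. It therefore contains the result proved in [3].*

### 3.3. Sharpness of the Characterization

The next theorem shows that convergence in Theorem 5 cannot be replaced by boundedness, and that $C^2$ cannot be replaced by $C^1$.

**Theorem 7.** *There are links of each of the following kinds that satisfy (C1) and (C2) and are not IS links.*

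*(a) For any given $\varepsilon>0$, a link that is real-analytic on $(0,\infty)$ and satisfies $|\xi(z)+1/z|\le\varepsilon$ and $|z^2\xi'(z)-1|\le\varepsilon$ for all $z>0$.*

*(b) A $C^1$ link with $\xi'>0$ that equals $-1/z$ for all sufficiently small $z$.*

**Proof.** See Appendix E. □

**Remark 2.** *The proof gives infinite-dimensional families of both kinds. By Equation (1), the divergences in (a) lie between $1-\varepsilon$ and $1+\varepsilon$ times the IS distance.*

### 3.4. Relationship with AdaBoost

Up to a term free of $F$, the divergence $D_U(p,q_F;r)$ is the expectation of the margin loss $L(yF(\boldsymbol x))$, where

$$
L(s)=U(\xi(e^s))+U(\xi(e^{-s}))-\xi(e^s).
$$

For a link in Theorem 4, reflection symmetry, Equation (10) and Lemma 3 give

$$
-L'(s)=g(e^s)\,e^{-s},\qquad g(e^s)=c+O\big(e^{-|s|}/|s|\big)\quad(|s|\to\infty). \tag{13}
$$

The boosting weights are therefore those of AdaBoost multiplied by an even function of the margin. This factor need not be constant, but it tends to $c>0$. Consequently, no $C^2$ link that is consistent in both orders gives bounded weights to badly misclassified examples.

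## 4. Extension to Multi-Class Classification

With a third label, two coordinates of the model can be chosen independently. This removes all the exceptional divergences of Section 3.

**Theorem 8.** *Let $K\ge3$, and let $\xi$ be any link, not assumed differentiable. The following are equivalent:*

*(a) (C1) holds;*

*(b) (C2) holds;*

*(c) $\xi$ is an IS link.*

**Proof.** See Appendix F. □

**Remark 3.** *For an IS link, minimizing $D_U(p,q_F;r)$ amounts to minimizing the expectation of $e^{-F(\boldsymbol x,y)}$ under the sum-to-zero constraint. After rescaling $F$, this is the loss of multi-class AdaBoost [5]. By Theorem 8, it is the only consistent loss that a Bregman $U$-divergence produces from the model (3), up to a positive factor and an additive constant.*

## 5. Conclusions

For two classes, we determined all Bregman $U$-divergences with $C^2$ link that are consistent with the pseudo model in both orders. Among them, the IS distance is singled out exactly by the convergence of $\xi(z)+c/z$ at the origin. Boundedness does not suffice even for real-analytic links, and no condition at the origin suffices for $C^1$ links. We have not treated the Hölder classes between $C^1$ and $C^2$. For three or more classes, either order alone characterizes the IS distance among all links.

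## Appendix

### A. Proof of Lemma 2

Let $q=(z,1/z)$ and $p=(p_+,p_-)=(\tau(z_0),\sigma(z_0))$. By Equation (1), $\partial_bd(a,b)=(b-a)\xi'(b)$ and $\partial_ad(a,b)=\xi(a)-\xi(b)$.

The derivative of the objective in (C1) with respect to $\log z$ is

$$
g(z)(1-p_+/z)-g(1/z)(1-p_-z).
$$

At $z=z_0$ we have $p_+/z=p_-z\le1/2$, so (C1) forces reflection symmetry of $g$. Conversely, under reflection symmetry the derivative is $g(z)\,p_-(z^2-z_0^2)/z$. Since $g\ge0$ and $g$ vanishes identically on no interval, $z_0$ is the unique minimizer.

For (C2), put

$$
E(z)=z^2\{\xi(z)-\xi(\tau(z))\}-\{\xi(1/z)-\xi(\sigma(z))\}. \tag{14}
$$

The derivative of the objective with respect to $\log z$ is

$$
\frac{E(z)}z+z\{\xi(\tau(z))-\xi(\tau(z_0))\}+\frac1z\{\xi(\sigma(z_0))-\xi(\sigma(z))\}.
$$

Each of the last two terms has the sign of $z-z_0$. Hence (C2) is equivalent to $E\equiv0$, and the minimizer is then unique. Since $E(1)=0$ and $E(1/z)=-z^{-2}E(z)$, this is equivalent to $E'=0$ on $(0,1]$.

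Now assume that $g$ is reflection-symmetric. From $\tau'=-\sigma'=2z/(1+z^2)^2$ we get

$$
(\xi\circ\tau)'=2z^{-3}\,g\circ\tau,\qquad(\xi\circ\sigma)'=-2z\,g\circ\sigma,\qquad\frac d{dz}\xi(1/z)=-g(z).
$$

Therefore

$$
J(z):=\frac{E'(z)}{2z}=\xi(z)-\xi(\tau(z))+\frac{g(z)}z-\frac{g(\tau(z))}{z^2}-g(\sigma(z)).
$$

This function is continuous, and $J(1)=\Lambda(g)$. In its distributional derivative, the terms $\pm g/z^2$ and $\pm2z^{-3}g\circ\tau$ cancel, leaving

$$
zJ'=g'-z^{-1}(g\circ\tau)'-z\,(g\circ\sigma)'.
$$

Thus $J=0$ on $(0,1]$ if and only if Equations (5) and (6) hold. □

### B. Proof of Lemma 3

*Step 1: the function $\gamma$.* Let $\Omega_\delta$ be the open $\delta$-neighborhood of $[0,1]$ in $\mathbb C$, which is convex. On $[0,1]$ we have $|\tau'|=|\sigma'|\le3\sqrt3/8<1$. Hence, for all small $\delta$, the maps $\tau$ and $\sigma$ are 1-Lipschitz on $\Omega_\delta$ and send it into itself.

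The series in Equation (8) therefore converges uniformly on $\Omega_\delta$. Its sum is holomorphic, even near $0$, and zero at $0$. Shifting the summation index, we obtain

$$
\gamma\circ\tau=2\gamma,\qquad\gamma(z)=\log(1/z)+O(z^2),\qquad\rho(z)=1+O(z^2). \tag{15}
$$

Differentiating the first identity gives $\rho(z)=\rho(\tau(z))/(1+z^2)$. Since $\tau(z)\le z/2$, iteration shows that $\rho>0$ on $(0,1]$. Also $\gamma>0$ there, by Equation (8). Thus $s=\log_2\gamma(z)$ is a decreasing diffeomorphism of $(0,1]$ onto a half-line, and it turns $\tau$ into $s\mapsto s+1$.

By these identities, a continuous function $h$ satisfies $h=\mathcal Ah$ exactly when $\gamma h/\rho^2$ is invariant under $\tau$. This means that $h=h_P$ for a unique $P\in\mathcal P$.

*Step 2: a contraction.* Put $V(z)=z^2/(1+3z^2)$. Let $X$ be the Banach space of continuous functions $w$ on $(0,1]$ with finite norm $\sup|w|/V$. With $t=z^2$, direct substitution gives

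$$
\begin{aligned}
a_1&:=\frac{\mathcal AV}V=\frac{2(1+3t)}{(1+t)^2}\cdot\frac t{1+2t+4t^2}\le\frac94\cdot\frac16=\frac38,\\
a_2&:=\frac{\mathcal BV}V=\frac{2(1+3t)}{(1+t)^2}\cdot\frac1{4+2t+t^2}\le\frac94\cdot\frac14=\frac9{16}.
\end{aligned}\tag{16}
$$

Here we used $9(1+t)^2-8(1+3t)=(3t-1)^2$ and $(1+2t+4t^2)-6t=(2t-1)^2$. Both operators preserve positivity, so $\|\mathcal A\|\le3/8$ and $\|\mathcal A-\mathcal B\|\le15/16$ on $X$. Moreover, $\mathcal B$ sends *every* continuous function on $(0,1]$ into $X$, because $\sigma((0,1])\subset[1/2,1]$.

*Step 3: all solutions.* For $w\in X$, the function $h_P+w$ solves Equation (7) if and only if

$$
w=(\mathcal A-\mathcal B)w-\mathcal Bh_P.
$$

By Step 2, this equation has exactly one solution in $X$, namely the Neumann series $v_P-h_P$. The stated convergence and estimates follow, using Equation (15).

Conversely, let $v$ be any continuous solution of Equation (7). Put $w=-(I-\mathcal A)^{-1}\mathcal Bv$, with the inverse taken in $X$. Then $(I-\mathcal A)(v-w)=0$, so $v-w=h_P$ for some $P$ by Step 1. Hence $v=v_P$.

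Finally,

$$
P(\log_2\gamma(z))=\frac{\gamma(z)v_P(z)}{\rho(z)^2}+o(1)\qquad(z\downarrow0). \tag{17}
$$

A periodic function tending to zero vanishes identically, so $v_P=0$ implies $P=0$.

*Step 4: analyticity.* We have $(\mathcal A-\mathcal B)(V\omega)=V\,T\omega$, where $T\omega=a_1\,\omega\circ\tau-a_2\,\omega\circ\sigma$. The functions $a_1,a_2$ are rational in $z$, with no poles on $[0,1]$. By Equation (16), $|a_1|+|a_2|\le31/32$ on $\Omega_\delta$ for small $\delta$. Thus $T$ is a contraction on the bounded holomorphic functions on $\Omega_\delta$.

If $P$ is real-analytic, then $h_P$ extends holomorphically to a neighborhood of $[1/2,1]$. After decreasing $\delta$, the function

$$
\omega_0=\frac{\mathcal Bh_P}V=\frac{2(1+3z^2)}{(1+z^2)^2}\,h_P\circ\sigma
$$

is bounded and holomorphic on $\Omega_\delta$. Hence $v_P=h_P-V\sum_{n\ge0}T^n\omega_0$ is real-analytic on $(0,1)$. □

### C. Proof of Theorem 4

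*Codimension.* Equation (7) can be written as

$$
v(\tau(z))=\tfrac12(1+z^2)^2v(z)+z^2v(\sigma(z)). \tag{18}
$$

We use the standard extension method for iterative equations [9]. Prescribe $v(t)=1-t$ on $[1/2,1]$. Equation (18) then defines $v$ successively on the intervals $[\tau^{n+1}(1),\tau^n(1)]$, $n\ge1$. The values agree at $1/2$ because $v(1)=0$, and they agree at the later endpoints by induction. This continuous solution has $\int_{1/2}^1v(t)\,dt/t>0$. By Lemma 3, the linear functional defining $\mathcal P_0$ is nonzero.

*Part (a).* Let a $C^2$ link satisfy (C1) and (C2). By Lemmas 2 and 3, $g'=v_P$ on $(0,1]$ for a unique $P\in\mathcal P_0$. Since $v_P$ is bounded, $c=g(0+)$ exists, and reflection symmetry gives Equation (10).

By l'Hôpital's rule, $z\xi(z)\to-c$ as $z\downarrow0$. Letting $z\downarrow0$ in the identity $E(z)=0$ of Appendix A yields $c=\lim_{t\to\infty}\xi(t)-\xi(1)>0$. Conversely, Equation (10) with $P\in\mathcal P_0$ implies all three conditions of Lemma 2.

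*Part (b).* The right-hand side $g$ of Equation (10) is positive. Equation (7) at $z=1$ gives $v_P(1)=0$, so $g$ is $C^1$ across $z=1$. Hence $\xi$ is a $C^2$ link.

The identity

$$
g'(z)=\frac2{(1+z^2)^2}\{v_P(\tau(z))-z^2v_P(\sigma(z))\}
$$

holds on $(0,1]$. Both sides are multiplied by $-z^2$ when $z$ is replaced by $1/z$, so it holds for all $z>0$. Since $\tau(z),\sigma(z)\in(0,1)$, Lemma 3 shows that $g'$ is real-analytic on $(0,\infty)$ when $P$ is real-analytic.

*Part (c).* On $(0,1]$, Lemma 3 and Equation (15) give

$$
\Big(\xi+\frac gz\Big)'=\frac{v_P}z=\frac{\rho\,P(\log_2\gamma)}{z\gamma}+O(z)=-\frac{\gamma'}\gamma P(\log_2\gamma)+O(z).
$$

Hence

$$
\xi(z)+\frac{g(z)}z+(\log2)\int_0^{\log_2\gamma(z)}P(s)\,ds
$$

has derivative $O(z)$, and so it has a finite limit $c_0$ at the origin. Since $v_P(z)\to0$, we have $g(z)/z=c/z+o(1)$. Also $\log_2\gamma(z)-\log_2\log(1/z)\to0$. This proves Equation (11). □

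### D. Proof of Corollary 6

*Case (a).* By Equation (11), $\xi(z)+c/z=O(\log\log(1/z))$. A finite sum of the given form either converges at the origin or grows in absolute value at least as fast as a multiple of $\log(1/z)$. Hence Condition (12) holds, and Theorem 5 applies.

*Case (b).* The function $v=g'$ has holomorphic extensions to a punctured disc about $0$ and to a disc about $1$. By the identity theorem, Equation (18) holds for complex $z$ with $0<|z|\le\delta$, for some $\delta\le1/4$. Therefore

$$
|v(\tau(z))|\le\tfrac34|v(z)|+C\qquad(0<|z|\le\delta)
$$

for a constant $C$.

Every complex $\zeta$ with $0<|\zeta|\le\delta^2/2$ equals $\tau(z)$ for a square root $z$ of $\zeta/(1-\zeta)$, and this root satisfies $|\zeta|\le|z|\le\delta$. Thus $m(s)=\max_{s\le|z|\le\delta}|v(z)|$ satisfies

$$
m(s)\le\max\{m(\delta^2/2),\ \tfrac34m(s)+C\}\qquad(0<s\le\delta^2/2).
$$

It follows that $m(s)\le\max\{m(\delta^2/2),4C\}$, so the singularity of $v$ is removable. Since $v=v_P\to0$ along the positive axis, $v(z)=O(z)$. Equation (17) now gives $P=0$. □

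### E. Proof of Theorem 7

*Part (a).* The trigonometric polynomials of mean zero in $\mathcal P_0$ form an infinite-dimensional space. Choose a nonzero one, $P$. For small $\eta>0$, let $\xi_\eta$ be the link of Theorem 4 with parameters $(1,\eta P)$ and with $\xi_\eta(1)=-1$. It is real-analytic, satisfies (C1) and (C2), and is not an IS link.

The functions $\xi_\eta(z)+1/z$ and $z^2\xi_\eta'(z)-1$ are $\eta$ times fixed functions. The second is bounded by Equation (10), and hence the first is bounded at infinity. The first is bounded at the origin by Equation (11), because $P$ has mean zero. Taking $\eta$ small proves the claim.

*Part (b).* We adapt a known way of building irregular eigenfunctions of a transfer operator from its kernel and a right inverse; see [10] and the references there. For a continuous function $u$, define the distribution

$$
Mu=z^{-1}(u\circ\tau)'+z\,(u\circ\sigma)'\quad\text{on }(0,1).
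$$

We seek solutions of $Mu=u'$ that vanish near $0$.

*Step 1: a weight.* Take a smooth function $\chi:(0,1]\to[0,1]$ such that $\chi=1$ on $[1/2,1]$, $\chi=0$ on some interval $(0,\epsilon]$, and $\chi\circ\tau\ge\chi-1/10$. A cutoff in the variable $\log_2\gamma$, with slope at most $1/10$ in absolute value, has these properties. Put

$$
W(z)=\frac{z\chi(z)}{1+z},\qquad N(z)=z^{-1}W(\tau(z))+zW(\sigma(z)).
$$

Then $N>0$ on $(0,1]$. Since $1/(1+2z^2)\le2/(2+z^2)$,

$$
\frac{N(z)}z=\frac{\chi(\tau(z))}{1+2z^2}+\frac1{2+z^2}
\ge\frac45\chi(z)\Big\{\frac1{1+2z^2}+\frac1{2+z^2}\Big\}
\ge\frac{16}{15}\,\frac{\chi(z)}{1+z^2}.
$$

Thus $W\le\frac{15}{16}N$. Choose $\eta>0$ such that $W+\eta\le\frac{31}{32}N$ on $[\epsilon,1]$.

The smooth functions $\alpha=(W\circ\tau)/N$ and $\beta=(W\circ\sigma)/N$ satisfy

$$
z^{-1}\alpha+z\beta=1,\qquad\alpha(1)=\beta(1),\qquad\alpha(z)=0\ \text{ if }\tau(z)\le\epsilon. \tag{19}
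$$

*Step 2: a right inverse.* Let $Y$ be the space of continuous functions on $[0,1]$ that vanish on $[0,\epsilon]$. Give it the norm $\|u\|=\sup_{[\epsilon,1]}|u|/(W+\eta)$, which is equivalent to the supremum norm.

The maps $\tau$ and $\sigma$ are homeomorphisms of $[0,1]$ onto $[0,1/2]$ and $[1/2,1]$. We can therefore define $R=R_0+R_1$ by

$$
\begin{aligned}
(R_0u)(\tau(z))&=\alpha(z)u(z),&\qquad(R_1u)(\tau(z))&=-\int_0^z\alpha'u,\\
(R_0u)(\sigma(z))&=\beta(z)u(z),&(R_1u)(\sigma(z))&=\int_z^1\beta'u-\int_0^1\alpha'u,
\end{aligned}
$$

where products with $u$ are zero on $[0,\epsilon]$. By Equation (19), the definitions agree at $1/2$ and both operators map $Y$ into $Y$. We have $((Ru)\circ\tau)'=\alpha u'$ and $((Ru)\circ\sigma)'=\beta u'$, so

$$
MRu=u'.
$$

For $z\in[\epsilon,1]$,

$$
|(R_0u)(\tau(z))|\le W(\tau(z))\,\frac{W(z)+\eta}{N(z)}\,\|u\|\le\frac{31}{32}W(\tau(z))\,\|u\|,
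$$

and the same bound holds with $\sigma$ in place of $\tau$. Hence $\|R_0\|\le31/32$. The operator $R_1$ is compact by the Arzelà–Ascoli theorem. Thus $I-R$ is a compact perturbation of an invertible operator, and its range has finite codimension in $Y$.

*Step 3: the solutions.* Let $k$ be any smooth function with compact support in the nonempty interval $\{z\in(0,1)\mid\tau(z)>\epsilon\}$. Define $u$ by $u(0)=0$, $u'(\tau(z))=z^2k(z)$ and $u'(\sigma(z))=k(z)$. Then $u\in Y$, and $Mu=0$ because $\sigma'=-\tau'$. So the kernel of $M$ in $Y$ is infinite-dimensional, and so is its intersection with the range of $I-R$.

Consequently, the space $Z=\{u\in Y\mid M(I-R)u=0\}$ is infinite-dimensional. Every $u\in Z$ satisfies $Mu=MRu=u'$. Choose a nonzero $u\in Z$ with $\Lambda(u)=0$ and $\sup|u|<1$, and put

$$
\xi(z)=-\frac1z+\int_0^z\frac{u(\min(t,1/t))}{t^2}\,dt.
$$

Then $g(z)=1+u(\min(z,1/z))$ is continuous, positive and nonconstant, and it satisfies the three conditions of Lemma 2. Finally, $\xi(z)=-1/z$ for $z\le\epsilon$. □

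### F. Proof of Theorem 8

Proposition 1 shows that (c) implies (a) and (b). For the converses, take arbitrary $z,w>0$ and set

$$
q=\Big(z,w,\frac1{zw},1,\dots,1\Big),\qquad S=S(z,w)=z+w+\frac1{zw}+K-3\ge3,\qquad p=q/S.
$$

We compare $q$ with the model points obtained by replacing $(z,w)$ with $(ze^s,we^{-s})$.

*(a) implies (c).* Since $\xi$ is monotone, it is differentiable at some point $w$. Fix this point and put $c=w^2\xi'(w)$. For every $z>0$, (C1) and Equation (1) give

$$
\int_z^{ze^s}\Big(t-\frac zS\Big)d\xi(t)+\int_w^{we^{-s}}\Big(t-\frac wS\Big)d\xi(t)\ge0.
$$

Let $s\to0$. By the mean value theorem for a monotone integrator, the first integral is $\{z(1-1/S)+o(1)\}\{\xi(ze^s)-\xi(z)\}$. The second is $-(1-1/S)cs+o(|s|)$. Hence, for both signs of $s$,

$$
\xi(ze^s)-\xi(z)\ge\frac{cs}z-o(|s|).
$$

The continuous function $\theta(s)=\xi(e^s)+ce^{-s}$ therefore has nonnegative lower right Dini derivative and nonpositive upper left Dini derivative at every point. The first property makes $\theta$ nondecreasing, and the second makes it nonincreasing. Thus $\xi(z)=c_0-c/z$, and $c>0$ by strict monotonicity.

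*(b) implies (c).* The function $d$ is continuously differentiable in its first argument for every link. Stationarity at $s=0$ gives

$$
z\{\xi(z)-\xi(z/S)\}=w\{\xi(w)-\xi(w/S)\}.
$$

With $f(t)=t\xi(t)$, this reads

$$
f(z)-f(w)=S\{f(z/S)-f(w/S)\}\qquad(z,w>0). \tag{20}
$$

We first show that $f$ is smooth, by the classical method of integrating a functional equation [11]. Fix $z_*>0$, and restrict to $z>z_*$ and $w>z_*^{-1/2}$. There $\partial_wS=1-1/(zw^2)>0$, so

$$
\partial_w(z/S)<0,\qquad\partial_w(w/S)=\frac{z+2/(zw)+K-3}{S^2}>0.
$$

Let $k$ be smooth, compactly supported in $(z_*^{-1/2},\infty)$, and of integral one. Equation (20) gives

$$
f(z)=\int k(w)f(w)\,dw+\int k(w)S\,f(z/S)\,dw-\int k(w)S\,f(w/S)\,dw.
$$

Substitute $t=z/S$ in the second integral and $t=w/S$ in the third. In each case $(z,w)\mapsto(z,t)$ is a smooth diffeomorphism onto an open set. Each integral therefore takes the form $\int H(z,t)f(t)\,dt$, where $H$ is smooth and has compact support in $t\in(0,\infty)$, locally uniformly in $z$. Such an integral is smooth in $z$. Since $z_*$ is arbitrary, $f$ is smooth on $(0,\infty)$.

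Divide Equation (20) by $z-w$ and let $w\to z$. We obtain

$$
f'(z)=f'\big(z/S(z,z)\big). \tag{21}
$$

As $z\to\infty$, $z/S(z,z)\to1/2$, so $f'(z)\to\lambda:=f'(1/2)$. In particular, $f(z)/z\to\lambda$.

Next fix $t\in(0,1)$ and put $(z,w)=(nt,n(1-t))$ in Equation (20). Divide by $n$ and let $n\to\infty$. Since $S/n\to1$,

$$
f(t)-f(1-t)=\lambda(2t-1).
$$

Differentiation gives $f'(t)=2\lambda-f'(1-t)$. Hence $f'$ has a finite limit $c_0$ at the origin.

Finally, $z/S(z,z)\le z/3$, so the iterates of the map in Equation (21) tend to $0$ from every starting point. Therefore $f'\equiv c_0$. It follows that $\xi(z)=f(z)/z=c_0-c/z$, with $c>0$ by strict monotonicity. □

## References

1. Lebanon, G.; Lafferty, J. Boosting and maximum likelihood for exponential models. In *Advances in Neural Information Processing Systems 14*; MIT Press: Cambridge, MA, USA, 2002; pp. 447–454.
2. Murata, N.; Takenouchi, T.; Kanamori, T.; Eguchi, S. Information geometry of U-Boost and Bregman divergence. *Neural Comput.* **2004**, *16*, 1437–1481.
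3. Takenouchi, T.; Komori, O.; Eguchi, S. Binary classification with a pseudo exponential model and its application for multi-task learning. *Entropy* **2015**, *17*, 5673–5694.
4. Csiszár, I. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Ann. Stat.* **1991**, *19*, 2032–2066.
5. Zhu, J.; Zou, H.; Rosset, S.; Hastie, T. Multi-class AdaBoost. *Stat. Interface* **2009**, *2*, 349–360.
6. Eguchi, S. Minimum gamma divergence for regression and classification problems. **2024**, arXiv:2408.01893.
7. Jiao, J.; Courtade, T.A.; No, A.; Venkat, K.; Weissman, T. Information measures: The curious case of the binary alphabet. *IEEE Trans. Inf. Theory* **2014**, *60*, 7616–7626.
8. Milnor, J. *Dynamics in One Complex Variable*, 3rd ed.; Princeton University Press: Princeton, NJ, USA, 2006.
9. Kuczma, M.; Choczewski, B.; Ger, R. *Iterative Functional Equations*; Cambridge University Press: Cambridge, UK, 1990.
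10. Butterley, O.; Canestrari, G.; Jain, S. Discontinuities cause essential spectrum. **2022**, arXiv:2205.12607.
11. Járai, A. *Regularity Properties of Functional Equations in Several Variables*; Springer: New York, NY, USA, 2005.
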